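# Control Functionals Off the Lattice: Isotropy is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control functionals accelerate quasi-Monte Carlo (QMC) integration by subtracting a kernel interpolant from the integrand. Their theory assumes an isotropic kernel and allows any quasi-uniform training set, while their implementation uses a product kernel on a square lattice. We ask whether the product kernel can be taken off the lattice. For a broad class of stationary kernels we determine the worst stability constant over quasi-uniform sets. It is bounded if and only if the spectral density is comparable to a radial function. For the product Wendland kernel with parameter $k\ge1$ and a scrambled Sobol' rule, the worst root mean square error at smoothness $\alpha$ is $N^{-1/2-\alpha/d+k(d-1)/d}$ up to a logarithm, and can diverge. Regularisation does not restore the approximation rate, and a polynomial loss also occurs on randomly jittered lattices. A scale mixture of product kernels removes the loss and remains integrable in closed form.

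## 1 Introduction

Let $f$ belong to the Sobolev space $H^\alpha$ on $\mathcal X=[0,1]^d$, where $d\ge2$ and $\alpha>d/2$, and suppose that $I[f]=\int_{\mathcal X}f$ is to be computed from $N$ function values. Oates and Girolami [13] spend $M$ values on a kernel interpolant $f_M$ and the rest on a QMC rule $Q$. This gives the control functional (CF) estimator
$$E[f]=I[f_M]+Q[f-f_M].$$
Their acceleration result rests on the 'escape' theorem of [12]. If the kernel has native space $H^{\alpha_U}$ with $\alpha_U\ge\alpha$, then every quasi-uniform training set of size $M=n^d$ gives
$$\|f-f_M\|_{H^\beta}\le Cn^{\beta-\alpha}\|f\|_{H^\alpha},\qquad 0\le\beta\le\alpha. \tag{1}$$
Excess smoothness in the kernel therefore costs only a constant.

To make $I[f_M]$ computable, [13] then switch to a product of univariate kernels, whose native space consists of still smoother functions. Their simulations train it on square lattices. It is natural to ask whether the additional, mixed smoothness is also free, so that Eqn. 1 survives the switch.

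Earlier work on integrands outside the native space follows two lines. For isotropic kernels and scattered points there are error bounds [9, 12, 19], stability bounds [5, 7] and inverse theorems [21]; see also the general escape criterion of [6]. For product kernels, misspecified smoothness is analysed on sparse grids in [17], and the conditioning of the interpolation matrix in [1]. Stein [16] criticised separable covariances for their behaviour along the coordinate axes, which is also the source of the effect found here. We know of no earlier sharp rate for product kernels on quasi-uniform sets outside the native space.

This paper shows that Eqn. 1 does not survive. Within a broad class of kernels it forces isotropy, which is a converse to the escape theorem. For product kernels we find the exact loss, and show that the estimator itself suffers. The idea is to move the lattice very slightly, so that a small function oscillating in every coordinate agrees on the training set with a large function oscillating in only one. The product kernel prefers the large one.

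## 2 Background

**Notation.** Norms are taken over $\mathcal X$ unless indicated, $\|\cdot\|_2$ is the $L_2$ norm and $|\cdot|_{H^\alpha}$ is the Sobolev seminorm. For integer $r$, the mixed space $SH^r$ has squared norm $\sum_{a_1,\dots,a_d\le r}\|D^aw\|_2^2$. The unit vectors are $\mathbf e_i$, and $\mathbb N=\{1,2,\dots\}$.

Divide $\mathcal X$ into $M=n^d$ equal cubic cells and let $Z$ be the lattice of their centres. Its mesh ratio (fill distance over separation radius) is $\sqrt d$. Fix $\rho_0>\sqrt d$. The *quasi-uniform* sets $\mathcal U_n$ are the $M$-point subsets of $\mathcal X$ with mesh ratio at most $\rho_0$. Their fill distance and separation radius are of order $1/n$. Put $\langle v,w\rangle_U=M^{-1}\sum_{u\in U}v(u)w(u)$, with seminorm $\|\cdot\|_U$.

Throughout, $n$ is sufficiently large. Constants in $\lesssim,\gtrsim,\asymp$ depend only on fixed parameters, never on $n$, $U$, $f$ or the parameter $\lambda$ below.

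**Kernel Approximation.** Let $K_*(x,y)=\int F(\omega)e^{2\pi i\omega\cdot(x-y)}d\omega$, with positive, even and integrable spectral density $F$. The native norm is $\|w\|_*^2=\int_{\mathbb R^d}|\hat w|^2/F$. For $0<\lambda\le1$ let $f_{M,\lambda}$ minimise $\|f-w\|_U^2+\lambda\|w\|_*^2$. Let $f_M=f_{M,0}$ be the interpolant of least native norm. In both cases, if $g=f$ on $U$, then
$$\|f_{M,\lambda}\|_*\le\|g\|_*,\qquad \|f-f_{M,\lambda}\|_U\le\sqrt\lambda\,\|g\|_*. \tag{2}$$

We use two classical facts about $U\in\mathcal U_n$. The sampling inequality [2] states that, for integer $\nu>d/2$,
$$\|w\|_2\lesssim\|w\|_U+n^{-\nu}|w|_{H^\nu}. \tag{3}$$
Ingham's inequality [10, Ch. 8] provides a constant $T\ge1$ such that every cube $B\subset\mathbb R^d$ of side $Tn$ satisfies
$$\int_B\Big|\sum_{u\in U}c_ue^{2\pi i\omega\cdot u}\Big|^2d\omega\gtrsim M\sum_{u\in U}|c_u|^2. \tag{4}$$

**Quadrature Error Analysis.** Let $Q$ use a $(t,m,d)$-net in base 2 with Owen's scrambling, where $t$ is fixed and $2^m=N-M\asymp M$. We assume that the first coordinates occupy distinct dyadic intervals of length $2^{-m}$, as for Sobol' points. Write $\mathrm{sd}(w)$ for the standard deviation of $Q[w]$. Given $U$, the root mean square error (RMSE) of $E[f]$ is $\mathrm{sd}(f-f_M)$. The scrambling of [11], used in [13], has the same variance.

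By [15], $N\,\mathrm{sd}(w)^2$ is at most a constant times the sum of the squared norms of the Haar components of $w$ of total level $|l|\ge m-t-d$. Poincaré's inequality in each variable bounds each such norm by $C2^{-|l|}\|w\|_{SH^1}$. Hence
$$\mathrm{sd}(w)\lesssim N^{-1/2}\|w\|_2,\qquad \mathrm{sd}(w)\lesssim N^{-3/2}(\log N)^{(d-1)/2}\|w\|_{SH^1}. \tag{5}$$

For a lower bound, condition on everything except the digits of the first coordinates beyond the $m$th. These digits are independent and uniform. Thus $\mathrm{sd}(w)^2\ge2^{-m}\|w-Pw\|_2^2$, where $P$ averages in $x_1$ over dyadic intervals of length $2^{-m}$. On such an interval $J$ we have $\|v'\|\lesssim|J|^{-1}\|v-Pv\|+|J|\|v''\|$ in $L_2(J)$. So, for any union $D$ of slabs $J\times[0,1]^{d-1}$,
$$N^{3/2}\mathrm{sd}(w)\ge c\|\partial_1w\|_{L_2(D)}-CN^{-1}\|\partial_1^2w\|_{L_2(D)}. \tag{6}$$

## 3 Methodology

**Spectral Anisotropy.** We compare the spectral density on the axes with the spectral density away from them:
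$$a_n^2=\max_iF(n\mathbf e_i),\qquad b_n^2=\sum_{j\in\mathbb N^d}F(nj).$$

*Assumption A*: There is $\kappa>0$ such that $F(\omega)\lesssim\gamma^\kappa F(\xi)$ whenever $\gamma\ge1$ and $1+|\xi_i|\le\gamma(1+|\omega_i|)$ for all $i$.

*Assumption B*: There is $\sigma\in(1,2)$ such that $\sum_{j\in\mathbb Z^d\setminus\{0\}}\|j\|^{2\sigma}F(nj)\lesssim a_n^2$.

Assumption A says that $F$ essentially decreases in each coordinate, at most polynomially. Assumption B supplies slightly more than one derivative. Both are in force from now on.

They hold for $F\asymp(1+\|\omega\|)^{-2\alpha_U}$ with $\alpha_U>d/2+1$, and then $a_n\asymp b_n$. They also hold for $F\asymp\prod_i(1+|\omega_i|)^{-2r_i}$ with all $r_i>3/2$, on taking $\sigma<\min_i r_i-1/2$. This covers product Matérn kernels with smoothness parameters above one, and gives
$$a_n/b_n\asymp n^{r_1+\dots+r_d-\min_ir_i}.$$

**Stability of Interpolation.** Let $\Box=[-1/2,1/2]^d$, and put $w_z(y)=w(z+y/n)$ for $z\in Z$, $y\in\Box$. For a function space $X$ on $\Box$ define
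$$[w]_X^2=M^{-1}\sum_{z\in Z}\|w_z\|_X^2.$$
Each cell contains $O(1)$ points of $U\in\mathcal U_n$. With Sobolev embedding and scaling, this gives, for real $\nu>d/2$,
$$\|w\|_2+\|w\|_U\lesssim[w]_{C^0}\lesssim[w]_{H^\nu}\lesssim\|w\|_2+n^{-\nu}|w|_{H^\nu}. \tag{7}$$
Write $C^\sigma$ for the Hölder space $C^{1,\sigma-1}$.

**Lemma 1.** *For $U\in\mathcal U_n$ we have $[w]_{C^\sigma}\lesssim\|w\|_U+a_n\|w\|_*$.*

*Proof.* Fix an integer $\nu>\max(d/2+2,\kappa/2)$. Write $w=\sum_{j\in\mathbb Z^d}w^j$, where $w^j$ has spectrum in $n(j+\Box)$.

For $j\ne0$ we have $w^j=e^{2\pi inj\cdot x}v$, where $v$ has spectrum in $n\Box$. By Eqn. 7, $[v]_{C^\sigma}\lesssim[v]_{H^\nu}\lesssim\|v\|_{L_2(\mathbb R^d)}$. On each rescaled cell the exponential has $C^\sigma$ norm $O(\|j\|^\sigma)$. Assumption A gives $F\lesssim F(nj)$ on $n(j+\Box)$. Hence
$$[w^j]_{C^\sigma}\lesssim\|j\|^\sigma F(nj)^{1/2}\|w^j\|_*.$$
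Cauchy–Schwarz and Assumption B yield $[w-w^0]_{C^\sigma}\lesssim a_n\|w\|_*$.

On $n\Box$, Assumption A gives $F(\omega)\lesssim(n/\|\omega\|_\infty)^\kappa a_n^2$, so $n^{-\nu}|w^0|_{H^\nu}\lesssim a_n\|w\|_*$. By Eqns. 3 and 7, $[w^0]_{C^\sigma}\lesssim\|w^0\|_U+a_n\|w\|_*$. Finally, $\|w^0\|_U\lesssim\|w\|_U+[w-w^0]_{C^\sigma}$. ∎

**Lemma 2.** *For $U\in\mathcal U_n$ we have $\|f_M\|_*\lesssim\|f\|_U/b_n$.*

*Proof.* This is the usual Fourier bound on the smallest eigenvalue (compare [20, Ch. 12]). The kernel matrix satisfies $c^\top\mathbf Kc=\int F(\omega)|\sum_uc_ue^{2\pi i\omega\cdot u}|^2d\omega$. For $j\in\mathbb N^d$ we have $F\gtrsim F(nj)$ on $\prod_i[Tn(j_i-1),Tnj_i]$. Summing Eqn. 4 over these cubes gives $c^\top\mathbf Kc\gtrsim Mb_n^2\|c\|^2$. Now use $\|f_M\|_*^2=y^\top\mathbf K^{-1}y$, where $y=f|_U$. ∎

For the lower bounds, fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/8,7/8]$. For integers $1\le p\le n$ put
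$$\phi_p(x)=\prod_{i=1}^d\chi(x_i)\sin(\pi px_i).$$
Then $|\phi_p|\le1$, $[\phi_p]_{C^\sigma}\lesssim1$ and $\|\phi_p\|_{H^\alpha}\lesssim p^\alpha$. The mean of $\sin^2(\pi px)$ is at least $1/2$, both over $[0,1]$ and over the $n$ midpoints. So $\|\phi_p\|_Z\asymp\|\phi_p\|_2\asymp1$.

**Lemma 3.** *Let $\Gamma_p=(\{\pm p/2\}+n\mathbb Z)^d$ and $\eta_p^2=\sum_{\xi\in\Gamma_p}F(\xi)$. Then*
$$|\langle\phi_p,w\rangle_Z|+|I[\phi_pw]|\lesssim\eta_p\|w\|_*.$$

*Proof.* Each functional has the form $\int\hat w\,\Theta$ with
$$|\Theta(\omega)|\lesssim\sum_{\xi\in\Gamma_p}(1+\|\omega-\xi\|)^{-\kappa-d-1}\lesssim1.$$
For the integral this follows from the rapid decay of $\hat\chi$. For the lattice sum one first applies Poisson summation. Assumption A gives $F(\omega)\lesssim(1+\|\omega-\xi\|)^\kappa F(\xi)$. Hence $\int F|\Theta|^2\lesssim\int F|\Theta|\lesssim\eta_p^2$, and Cauchy–Schwarz completes the proof. ∎

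The next lemma is the main step. Label the axes so that $a_n^2=F(n\mathbf e_1)$.

**Lemma 4.** *Let $f=\phi_p$, let $\eta\ge\max(\eta_p,\sqrt\lambda)$, and suppose that $R=a_n/\eta$ exceeds a sufficiently large constant. Then the points of $Z$ can be moved by $O(1/(nR))$ to give $U\in\mathcal U_n$ for which $\Delta=f-f_{M,\lambda}$ satisfies*
$$\|\Delta\|_2\asymp R,\qquad\|\partial_1\Delta\|_2\gtrsim nR,\qquad\|\Delta\|_{H^\beta}\gtrsim n^\beta R\quad(\beta\ge1).$$

*Proof.* Put $A=\delta R$. The small constant $\delta$ is chosen below, and the threshold for $R$ is then chosen to make $A$ large. Fix $\tilde\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $\mathcal X$, and let
$$g(x)=A\tilde\chi(x)\cos(\pi nx_1).$$
Assumption A gives $1/F(\omega)\lesssim(1+\|\omega\mp n\mathbf e_1/2\|)^\kappa/a_n^2$. Therefore $\|g\|_*\lesssim A/a_n=\delta/\eta$.

For $z\in Z$ we have $g(z+\theta\mathbf e_1/n)=\pm A\sin(\pi\theta)$. At $\theta=\pm1/(2A)$ these values have opposite signs and modulus at least one. Since $|f|\le1$, there is a point $u_z=z+\theta_z\mathbf e_1/n$ with $|\theta_z|\le1/(2A)$ and $g(u_z)=f(u_z)$. For large $A$, the set $U=\{u_z\}$ lies in $\mathcal U_n$.

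Let $s=f_{M,\lambda}$. Eqn. 2 gives $\|s\|_*\lesssim\delta/\eta$ and $\|\Delta\|_U\lesssim\delta$. Lemma 1 applied to $s$ then gives
$$[\Delta]_{C^\sigma}\lesssim A. \tag{8}$$
On the unperturbed lattice, however, Lemma 3 gives
$$\|\Delta\|_Z\ge\langle f,f-s\rangle_Z\ge\|f\|_Z^2-C\delta.$$
Fix $\delta$ so small that $\|\Delta\|_Z-\|\Delta\|_U\ge c>0$. Since $|\Delta(z)-\Delta(u_z)|\le(2A)^{-1}\sup_\Box|\partial_1\Delta_z|$, we obtain
$$\Big(M^{-1}\sum_z\sup_\Box|\partial_1\Delta_z|^2\Big)^{1/2}\ge2cA. \tag{9}$$

The embedding $C^\sigma(\Box)\subset C^1(\Box)$ is compact. Hence for every $\tau>0$ there is $C_\tau$ with
$$\sup_\Box|\partial_1v|\le\tau\|v\|_{C^\sigma}+C_\tau\min\big(\|v\|_{L_2(\Box)},\|\partial_1v\|_{L_2(\Box)}\big).$$
Apply this to each $\Delta_z$ in Eqn. 9. By Eqn. 8, a small constant $\tau$ makes the first term contribute at most $cA$. Thus $\min(\|\Delta\|_2,n^{-1}\|\partial_1\Delta\|_2)\gtrsim A$. Eqn. 8 also gives $\|\Delta\|_2\lesssim A$. The last claim follows from $\|\Delta\|_{H^1}\lesssim\|\Delta\|_2^{1-1/\beta}\|\Delta\|_{H^\beta}^{1/\beta}$. ∎

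**Theorem 1.** *Every $U\in\mathcal U_n$ satisfies $\|f_M\|_2\lesssim(a_n/b_n)\|f\|_U$. Conversely, if $a_n/b_n$ exceeds a sufficiently large constant, there are $U\in\mathcal U_n$ and $f$ with $|f|\le1$ and $\|f\|_{H^\alpha}\lesssim n^\alpha$ such that*
$$\|f-f_M\|_{H^\beta}\gtrsim n^\beta\,a_n/b_n\qquad\text{for }\beta=0\text{ and for }\beta\ge1.$$
*The points of $U$ lie within $O(b_n/(na_n))$ of those of $Z$.*

*Proof.* Lemmas 1 and 2 give the upper bound, since $b_n\lesssim a_n$ by Assumption B. As $\Gamma_n=n(\mathbb Z+1/2)^d$, Assumption A gives $\eta_n\le Cb_n$. Apply Lemma 4 with $p=n$, $\lambda=0$ and $\eta=Cb_n$. ∎

Call $F$ *essentially radial* if $F(\omega)\asymp F(\xi)$ whenever $\|\omega\|=\|\xi\|$. We can now state the converse to the escape theorem.

**Corollary 1.** *The bound $\|f_M\|_2\lesssim\|f\|_U$ holds on all quasi-uniform sets if and only if $F$ is essentially radial. If Eqn. 1 holds on all quasi-uniform sets for a single $\alpha>d/2$ and a single $\beta\in\{0\}\cup[1,\alpha]$, then $F$ is essentially radial.*

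*Proof.* Let $\mathbf 1=(1,\dots,1)$. If $F$ is essentially radial then $b_n^2\ge F(n\mathbf 1)\gtrsim a_n^2$, and Theorem 1 gives stability.

Conversely, by Theorem 1, either stability or Eqn. 1 forces $a_n\lesssim b_n$. Split the sum defining $b_n^2$ at $\|j\|=J$. Assumptions A and B give
$$a_n^2\lesssim b_n^2\lesssim J^dF(n\mathbf 1)+J^{-2}a_n^2.$$
A large constant $J$ yields $a_n^2\lesssim F(n\mathbf 1)$. By Assumption A, $F(n\mathbf 1)\lesssim F(\omega)\lesssim a_n^2$ for $n\le\|\omega\|<n+1$, and $F\asymp1$ on bounded sets. ∎

**Theory: Deterministic Case.** We now take the kernel of [13],
$$K_*(x,y)=\prod_{i=1}^d\varphi_{1,k}(|x_i-y_i|),\qquad k\ge1,\quad r=k+1.$$
Wendland's function $\varphi_{1,k}$ is a polynomial on $[0,1]$ and vanishes beyond, and its even extension is $C^{2k}$. By [20, Thm. 10.35], $F\asymp\prod_i(1+|\omega_i|)^{-2r}$. So the native space on $\mathcal X$ is $SH^r$, and
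$$a_n\asymp n^{-r},\qquad b_n\asymp M^{-r},\qquad\eta_p\asymp p^{-dr}.$$
Define the worst approximation error
$$\mathcal E_\beta(\lambda)=\sup_{U\in\mathcal U_n}\ \sup_{\|f\|_{H^\alpha}\le1}\|f-f_{M,\lambda}\|_{H^\beta}.$$

**Theorem 2.** *Let $d/2<\alpha\le dr$. For $\beta=0$ and for $1\le\beta\le\min(\alpha,r)$,*
$$\mathcal E_\beta(0)\asymp n^{\beta-\alpha}\,n^{(d-1)r}.$$
*For $0\le\lambda\le1$ and $L=\min(M,\lambda^{-1/(2r)})$,*
$$\mathcal E_0(\lambda)\asymp L^{-\alpha/d}(1+L/n)^r.$$
*In particular, $\inf_\lambda\mathcal E_0(\lambda)\asymp M^{-\alpha/d^2}$.*

*Proof.* For the upper bounds we use a band-limited approximation, as in [12]. Extend $f$, of norm at most one, boundedly to $H^\alpha(\mathbb R^d)$. Let $g$ retain the frequencies $\|\omega\|_\infty\le L^{1/d}$. Using $L^{1/d}\le n$, Eqn. 7 and $\|g\|_*\lesssim\|g\|_{H^{dr}(\mathbb R^d)}$, we get
$$\|f-g\|_{H^\beta}\lesssim L^{(\beta-\alpha)/d},\qquad\|f-g\|_U\lesssim L^{-\alpha/d},\qquad\|g\|_*\lesssim L^{r-\alpha/d}. \tag{10}$$

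We claim that $w=g-f_{M,\lambda}$ satisfies $\|w\|_U\lesssim L^{-\alpha/d}$ and $\|w\|_*\lesssim L^{r-\alpha/d}$. If $\lambda=L^{-2r}$, this follows by comparing the minimised objective with its value at $g$. Otherwise $L=M$ and $\lambda<M^{-2r}$. Then $g+(f-g)_M$ interpolates $f$ and has native norm $O(M^{r-\alpha/d})$ by Lemma 2, so the claim follows from Eqn. 2.

Lemma 1 now gives $\|w\|_2\lesssim L^{-\alpha/d}(1+L/n)^r$. When $\lambda=0$, interpolation between $L_2$ and $SH^r\subset H^r$ gives
$$\|w\|_{H^\beta}\lesssim n^{\beta-\alpha+(d-1)r},\qquad\|w\|_{SH^1}\lesssim n^{1-\alpha+(d-1)r}. \tag{11}$$
(The interpolation inequalities follow from coordinatewise extension and Hölder's inequality in frequency.) Adding Eqn. 10 proves the upper bounds.

For the lower bounds, suppose first that $L\ge C_1n$ with $C_1$ large; this includes $\lambda=0$. Lemma 4 applies with $p=\lceil L^{1/d}\rceil$, $\eta\asymp L^{-r}$ and $R\asymp(L/n)^r$. Dividing by $\|\phi_p\|_{H^\alpha}\lesssim L^{\alpha/d}$ gives the result.

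If $L<C_1n$, take $U=Z$ and $f=\phi_p$ with $p=\lceil C_2L^{1/d}\rceil\le n$. Comparison with the zero function gives $\|f_{M,\lambda}\|_*\le L^r$. Lemma 3 gives $|I[f\,f_{M,\lambda}]|\lesssim C_2^{-dr}$. For large $C_2$ this implies $\|f-f_{M,\lambda}\|_2\gtrsim1$, as required.

Finally, $L^{-\alpha/d}(1+L/n)^r$ is smallest, up to constants, at $L=n$. ∎

*Remark:* An isotropic kernel gives the $L_2$ rate $M^{-\alpha/d}$. With the product kernel, even the best sequence of regularisation parameters divides this exponent by $d$ a second time.

The loss is absent on the exact lattice, which supports the choice of training points in [13]. The proof is a standard tensor product argument.

**Proposition 1.** *If $U=Z$ and $d/2<\alpha\le r$, then Eqn. 1 holds for the product kernel.*

*Proof.* Here $f_M=S^{\otimes d}f$, where $S$ is univariate interpolation. Put $\|w\|_{(n)}^2=\sum_{a_i\le r}n^{-2|a|}\|D^aw\|_2^2$, in one or $d$ variables. In one variable $S$ is uniformly bounded on $H^r$, so Eqn. 3 gives
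$$\|v-Sv\|_{(n)}\lesssim n^{-r}\|v\|_{H^r}\le\|v\|_{(n)}.$$
Thus $S^{\otimes d}$ is uniformly bounded for $\|\cdot\|_{(n)}$.

Take $g$ as in Eqn. 10 with $L=M$. Telescoping $\mathrm{Id}-S^{\otimes d}$ one coordinate at a time, and using that $g$ has frequencies at most $n$, gives $\|g-g_M\|_{(n)}\lesssim n^{-r}\|g\|_{H^r(\mathbb R^d)}\lesssim n^{-\alpha}$. The values of $f-g$ on $Z$ are matched by a sum of bumps, one per cell, with $\|\cdot\|_{(n)}$ norm $O(\|f-g\|_Z)$. So $\|(f-g)_M\|_{(n)}\lesssim n^{-\alpha}$. Conclude with Eqn. 10 and $\|w\|_{H^\beta}\lesssim n^\beta\|w\|_{(n)}$. ∎

**Theory: Randomised Case.** A QMC rule may integrate a large residual accurately, so the estimator needs its own analysis. We randomise first the integration points and then the training points.

*Scrambling:* On the lattice, for $\alpha\le r$, Proposition 1 and Eqn. 5 give the RMSE $O(N^{-1/2-\alpha/d})$, which is optimal [3]. Off the lattice we have the following.

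**Theorem 3.** *Let $d/2<\alpha\le dr$ and $\vartheta=-\frac12-\frac\alpha d+\frac{k(d-1)}d$. Then*
$$N^{\vartheta}\lesssim\sup_{U\in\mathcal U_n}\ \sup_{\|f\|_{H^\alpha}\le1}\sqrt{\mathbb E|E[f]-I[f]|^2}\lesssim N^{\vartheta}(\log N)^{(d-1)/2}.$$
*If $\vartheta>0$, a single $f\in H^\alpha$ has unbounded RMSE along a sequence of training sets lying within $O(n^{-1-(d-1)r})$ of the lattices.*

*Proof.* Write $f-f_M=(f-g)+w$ as in Theorem 2. Apply the first bound of Eqn. 5 to $f-g$ and the second to $w$. Eqns. 10 and 11 give the upper bound, because $N^{-3/2}n^{1-\alpha+(d-1)r}\asymp N^\vartheta$.

For the lower bound use Lemma 4 with $p=n$ and $R\asymp n^{(d-1)r}$. We have $\|f_M\|_2\lesssim R$, and $\|f_M\|_{H^r}\lesssim n^rR$ by Lemma 2. Since $r\ge2$, it follows that $\|\partial_1^2\Delta\|_2\lesssim n^2R$. As $n/N\to0$, Eqn. 6 gives $\mathrm{sd}(\Delta)\gtrsim N^{-3/2}nR$. Divide by $\|\phi_n\|_{H^\alpha}\lesssim n^\alpha$. The last statement follows from the uniform boundedness principle. ∎

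*Jittering:* The training sets above are finely tuned, but a polynomial loss needs no tuning. Fix any $\epsilon\in(0,1/2)$ and let $u_z=z+\xi_z/n$, with $\xi_z$ independent and uniform on $[-\epsilon,\epsilon]^d$. The set $U=\{u_z\}$ always has mesh ratio at most $\sqrt d(1+2\epsilon)/(1-2\epsilon)$.

**Theorem 4.** *Let $R=\big(n^{d-1}/(\log n)^d\big)^{k+1/2}$. With probability at least $1-1/M$ there is $f$ with $\|f\|_{H^\alpha}\le1$ and*
$$\|f-f_M\|_2\gtrsim n^{-\alpha}R,\qquad\mathrm{sd}(f-f_M)\gtrsim N^{-3/2}n^{1-\alpha}R.$$
*For each $n$ there is also a non-random such $f$ for which both bounds hold in root mean square over $U$, with $Rn^{-(d-1)/2}$ in place of $R$.*

*Proof.* Every coordinate of every training point lies in $Y=\bigcup_{i=1}^n[y_i-2\epsilon/n,\,y_i]$, where $y_i=(i-1/2+\epsilon)/n$. Let $\mu$ be the uniform distribution on $Y^d$ and put $\tau=C_3(\log M)^d/M$. The Supplement shows that for large $C_3$, with probability at least $1-1/M$,
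$$\big|\|w\|_U^2-\|w\|_{L_2(\mu)}^2\big|\le\tfrac12\big(\|w\|_{L_2(\mu)}^2+\tau^{2r}\|w\|_{SH^r}^2\big)\quad\text{for all }w\in SH^r. \tag{12}$$
On this event the interpolant resolves features of width about $\tau$ inside $Y^d$. We show that it extrapolates them into the gaps.

Fix $\psi\in C_c^\infty(-1,1)$ with $\psi^{(k)}(0)=1$, and let $\ell=C_4\tau$, so that $n\ell\to0$. For $c\in\mathbb R^n$ put
$$g(x)=\sum_ic_i\psi\big((x_1-y_i)/\ell\big),\qquad s=g_M,\qquad w=g-s.$$
Then $\|w\|_{SH^r}^2\lesssim\|g\|_{SH^r}^2\lesssim\ell^{1-2r}\|c\|^2$. Eqn. 12 gives $\|g\|_U^2\lesssim\ell\|c\|^2$. Since $w$ vanishes on $U$, it also gives $\|w\|_{L_2(\mu)}\le\tau^r\|w\|_{SH^r}$.

On $[y_i-\tau,y_i]\subset Y$ use the trace bound $|v^{(k)}(y_i)|^2\lesssim\tau^{1-2r}\int v^2+\tau\int|v^{(r)}|^2$. It yields
$$\sum_i\int_{Y^{d-1}}|\partial_1^kw(y_i,x')|^2dx'\lesssim\tau\|w\|_{SH^r}^2\lesssim C_4^{-1}\ell^{-2k}\|c\|^2.$$
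The same sum for $g$ equals $(2\epsilon)^{d-1}\ell^{-2k}\|c\|^2$. For large $C_4$, the sum for $s$ is therefore $\gtrsim\ell^{-2k}\|c\|^2$.

On $[y_i,i/n]$ the function $s(\cdot,x')$ is a polynomial of bounded degree. Fix $\epsilon'\in(\epsilon,1/2)$ and let
$$G=\bigcup_i\big[(i-1/2+\epsilon')/n,\ i/n\big]\times[0,1]^{d-1}.$$
Equivalence of norms on polynomials gives
$$n^{-2}\|\partial_1s\|_{L_2(G)}^2\gtrsim n^{-2k-1}\ell^{-2k}\|c\|^2\gtrsim R^2\|g\|_U^2. \tag{13}$$
For an arbitrary data vector $v\in\mathbb R^Z$, let $q_U(v)$ be the left side of Eqn. 13 evaluated at the interpolant of $v$. Eqn. 13 shows that $c\mapsto g|_U$ is injective. So $q_U(v)\gtrsim R^2\|v\|^2/M$ on an $n$-dimensional subspace.

Fix $\zeta\in C_c^\infty((-\epsilon',\epsilon')^d)$ equal to one on $[-\epsilon,\epsilon]^d$, and put $f=\sum_zv_z\zeta(n(\cdot-z))$. For every jitter, $f$ has data $v$ and vanishes on $G$. Also $\|f\|_{H^\alpha}\lesssim n^\alpha M^{-1/2}\|v\|$. On each slab of $G$ the residual is polynomial in $x_1$. Markov's inequality, and Eqn. 6 applied to the dyadic slabs inside $G$, give
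$$\|f-f_M\|_2^2\gtrsim q_U(v),\qquad\mathrm{sd}(f-f_M)^2\gtrsim N^{-3}n^2q_U(v).$$
This proves the first statement.

For independent random signs $v_z$, the mean of $q_U(v)$ is the trace of $q_U$. On the event in Eqn. 12 this trace is $\gtrsim nR^2/M$. By Fubini's theorem, some fixed sign vector has $\mathbb E_U\,q_U(v)\gtrsim R^2n^{1-d}$. ∎

**Choice of Kernel.** The product kernel was introduced for its closed-form integrals. These can be kept, and isotropy restored, by mixing over the support radius. The device is in the spirit of the multiscale kernels of [14].

**Proposition 2.** *Let $d/2<\alpha_U<k+1$. The compactly supported kernel*
$$K^\sharp(x,y)=\int_0^1\theta^{2\alpha_U-d-1}\prod_{i=1}^d\varphi_{1,k}(|x_i-y_i|/\theta)\,d\theta$$
*has native space $H^{\alpha_U}$, and so satisfies Eqn. 1 for $d/2<\alpha\le\alpha_U$. Both $K^\sharp$ and $I[K^\sharp(\cdot,y)]$ have elementary closed forms.*

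*Proof.* The spectral density is $\int_0^1\theta^{2\alpha_U-1}F(\theta\omega)\,d\theta$. It is $\lesssim(1+\|\omega\|)^{-2\alpha_U}$, because $F(\omega)\lesssim(1+\|\omega\|)^{-2r}$ and $r>\alpha_U$. Restricting to $\theta\le(1+\|\omega\|)^{-1}$ gives the matching lower bound. With $\Pi(x)=\int_0^{\min(x,1)}\varphi_{1,k}$,
$$I[K^\sharp(\cdot,y)]=\int_0^1\theta^{2\alpha_U-1}\prod_i\big\{\Pi(y_i/\theta)+\Pi((1-y_i)/\theta)\big\}\,d\theta.$$
In this integral and the one defining $K^\sharp$, the integrand is a finite sum of powers of $\theta$ on each of at most $2d+1$ intervals. ∎

## 4 Illustration

The simulations in [13] use $d\le4$ and $k\le2$, and that paper advises matching the order of the kernel to that of the integrand. The table gives worst-case RMSE rates for the matched case $\alpha=k+1$, ignoring logarithms. They are computed from Proposition 1 and Theorem 3; no simulations were run.

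| $d$ | $k$ | Square lattice | Worst quasi-uniform set |
|---|---|---|---|
| 2 | 1 | $N^{-3/2}$ | $N^{-1}$ |
| 2 | 2 | $N^{-2}$ | $N^{-1}$ |
| 3 | 1 | $N^{-7/6}$ | $N^{-1/2}$ |
| 3 | 2 | $N^{-3/2}$ | $N^{-1/6}$ |
| 4 | 2 | $N^{-5/4}$ | $N^{+1/4}$ |

In the last two rows the CF estimator falls behind plain Monte Carlo. In the last row, moving the training points by $O(n^{-10})$ turns a rate-optimal estimator into a divergent one.

## 5 Discussion

Fill distance and mesh ratio govern the error of an isotropic kernel, but not that of a product kernel outside its native space. The lattice and the bad sets of Theorem 3 agree asymptotically in both quantities. Our results are consistent with the error bounds of [13], which assume isotropy. Nor do they affect integrands in $SH^r$, for which Lemma 1 gives an $L_2$ error $O(n^{-r})$ on every quasi-uniform set. Theorems 1–3 use only the order of the spectral density, so they apply equally to separable Matérn kernels of the same order, which are common in Gaussian process emulation.

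Several cases remain open. Assumption B excludes products with $r\le3/2$, and $k=0$ is not covered. The support radius is fixed, and in Theorem 2 the parameter $\lambda$ is chosen before the training set and the integrand. We have not shown that Theorem 4 is sharp: its loss exponent in $L_2$ is $(d-1)(k+1/2)$, against the general upper bound $(d-1)(k+1)$. Finally, our bad training sets have large gaps in their one-dimensional projections. We do not know how much of the loss persists for designs that also fill their projections, such as those of [8].

### References

[1] K. Albrecht, J. Entzian, A. Iske. Product kernels are efficient and flexible tools for high-dimensional scattered data interpolation. arXiv:2312.09949.

[2] R. Arcangéli, M. C. López de Silanes, J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numer. Math.* 107, 2007.

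[3] N. S. Bakhvalov. On the approximate calculation of multiple integrals (1959). English translation, *J. Complexity* 31, 2015.

[4] A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 2013.

[5] S. De Marchi, R. Schaback. Stability of kernel-based interpolation. *Adv. Comput. Math.* 32, 2010.

[6] T. Ehring, M.-P. Vogel, B. Haasdonk. Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262.

[7] T. Hangelbroek, F. J. Narcowich, J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42, 2010.

[8] V. R. Joseph, E. Gul, S. Ba. Maximum projection designs for computer experiments. *Biometrika* 102, 2015.

[9] M. Kanagawa, B. K. Sriperumbudur, K. Fukumizu. Convergence analysis of deterministic kernel-based quadrature rules in misspecified settings. *Found. Comput. Math.* 20, 2020.

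[10] V. Komornik, P. Loreti. *Fourier Series in Control Theory.* Springer, 2005.

[11] J. Matoušek. On the $L_2$-discrepancy for anchored boxes. *J. Complexity* 14, 1998.

[12] F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.* 24, 2006.

[13] C. J. Oates, M. Girolami. Control functionals for quasi-Monte Carlo integration. *AISTATS*, 2016. arXiv:1501.03379.

[14] R. Opfer. Multiscale kernels. *Adv. Comput. Math.* 25, 2006.

[15] A. B. Owen. Scrambling Sobol' and Niederreiter–Xing points. *J. Complexity* 14, 1998.

[16] M. L. Stein. Space–time covariance functions. *J. Amer. Statist. Assoc.* 100, 2005.

[17] A. L. Teckentrup. Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. *SIAM/ASA J. Uncertain. Quantif.* 8, 2020.

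[18] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[19] R. Tuo, W. Wang. Kriging prediction with isotropic Matérn correlations: robustness and experimental designs. *J. Mach. Learn. Res.* 21, 2020.

[20] H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.

[21] T. Wenzel. Sharp inverse statements for kernel interpolation. arXiv:2306.14618.

### Supplementary Text

We prove Eqn. 12. The method, a pointwise bound followed by matrix concentration, is standard in least squares approximation [4]. Put $\|w\|_\tau^2=\|w\|_{L_2(\mu)}^2+\tau^{2r}\|w\|_{SH^r}^2$, and let $\mu_1$ be the uniform distribution on $Y$.

*Pointwise bound.* Let $x\in Y$, $0<\theta\le1$ and $J=[x-\theta,x+\theta]\cap[0,1]$. Then $|Y\cap J|\gtrsim\theta$. On $J$, a univariate $v\in H^r$ is uniformly within $C\theta^{r-1/2}\|v\|_{H^r}$ of a polynomial of degree below $r$. By Remez's inequality, the supremum of that polynomial on $J$ is controlled by its root mean square on $Y\cap J$. Hence
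$$|v(x)|^2\lesssim\theta^{-1}\big(\|v\|_{L_2(\mu_1)}^2+\theta^{2r}\|v\|_{H^r}^2\big). \tag{14}$$

Choose an orthonormal basis $(v_j)$ of $H^r[0,1]$ that is orthogonal in $L_2(\mu_1)$, and let $\lambda_j=\|v_j\|_{L_2(\mu_1)}^2\lesssim1$. Elements with $\lambda_j=0$ vanish on $Y$. Group the others into classes $l=0,1,\dots$ with $\lambda_j\asymp2^{-2rl}$. Eqn. 14 is equivalent to $\sum_jv_j(x)^2/(\lambda_j+\theta^{2r})\lesssim\theta^{-1}$. With $\theta=2^{-l}$, the sum of $v_j(x)^2/\lambda_j$ over class $l$ is therefore $O(2^l)$.

Tensor products of the $v_j$ form an orthonormal basis of $SH^r$. So, for $x\in Y^d$,
$$\sup_w\frac{|w(x)|^2}{\|w\|_\tau^2}=\sum_{j_1,\dots,j_d}\frac{\prod_iv_{j_i}(x_i)^2}{\prod_i\lambda_{j_i}+\tau^{2r}}\lesssim\sum_{l_1,\dots,l_d\ge0}2^{|l|}\min\big(1,(2^{|l|}\tau)^{-2r}\big)\lesssim\frac{(\log M)^{d-1}}\tau.$$
The left side is thus at most $B=CM/(C_3\log M)$, with $C$ independent of $C_3$.

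*Concentration.* We use [18, Thm. 7.7.1]. Let $X_z$ be independent centred symmetric matrices with $\|X_z\|\le\Lambda$ and $\sum_z\mathbb EX_z^2\preceq V$. Then, for $x\ge\|V\|^{1/2}+\Lambda/3$,
$$\mathbb P\Big(\Big\|\sum_zX_z\Big\|\ge x\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-x^2/2}{\|V\|+\Lambda x/3}\Big).$$

Work in a finite-dimensional subspace of $(SH^r,\|\cdot\|_\tau)$ containing the constants. Let $W_z$ be the rank-one operator with quadratic form $M^{-1}|w(u_z)|^2$, so that $\|W_z\|\le B/M$. The operator $W=\sum_z\mathbb EW_z$ has quadratic form $\|w\|_{L_2(\mu)}^2$. It satisfies $1/2\le\|W\|\le1$ and $\operatorname{tr}W\le B$.

Apply the inequality with $X_z=W_z-\mathbb EW_z$, $\Lambda=B/M$, $V=(B/M)W$ and $x=1/2$. Eqn. 12 fails on the subspace with probability at most $16B\exp(-cM/B)$, which is below $1/M$ for large $C_3$. This bound does not depend on the subspace. Taking increasing subspaces with dense union completes the proof. ∎
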